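# Optimal Distributed Robust Control of Discrete-Time Linear Multi-Agent Systems: Worst-Case $H_\infty$ Limits under a Spectral Bound on the Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**: This paper determines the best $H_\infty$ level that discrete-time linear agents with identical nominal dynamics can guarantee uniformly over all graphs whose weight matrix has norm at most $\kappa<1$. Each agent measures a weighted sum of relative states and exchanges messages with its neighbors once per step. Protocols may be nonlinear, time-varying, and tailored to the graph. For directed graphs, and for switching graphs whether directed or not, the optimal level equals the value $\Gamma(\kappa)$ of linear matrix inequalities of single-agent size. It is approached by linear protocols of the same order as an agent. For fixed undirected graphs, the optimal level equals the value of an infinite-dimensional convex program and is approached by graph-independent linear protocols. It lies between $\Gamma(r)$ and $3\Gamma(r)$, where $r=(1-\sqrt{1-\kappa^2})/\kappa$. Its reciprocal is the exact quadratic stability margin of such protocols against nonidentical norm-bounded uncertainties. For integrators this margin is $1-r$, of order $\sqrt{1-\kappa}$, while static gains reach only $1-\kappa$.

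## 1 Introduction

Agents that sense only their neighbors must reject disturbances and model errors with less information than a centralized controller. A basic question in cooperative control is how much robustness this costs.

Li, Duan, Xie, and Liu [1] study agents with a common nominal model and different norm-bounded uncertainties. In continuous time they find that the network costs nothing, because strong coupling recovers the quadratic stability margin of one agent. In discrete time they give a linear matrix inequality (LMI) for a static gain, in which the graph enters through a spectral bound $\kappa$. They note that this condition is conservative, and the optimal margin is left undetermined.

Exact discrete-time limits are known for nominal consensus. For single-input agents with static gains, the limit is expressed in [2] through the unstable eigenvalues and the Laplacian eigenratio. A dynamic filter replaces the eigenratio by its square root [3], as Chebyshev acceleration does in distributed optimization [4]. For robust performance, sufficient design conditions come from modal decomposition [5, 6], or from treating the interconnection as a scheduling parameter [7, 8, 9]. Controllers of fixed structure are optimized numerically over an eigenvalue interval in [10]. For a given network with suitable communication delays, optimal design is convex [11, 12, 13], and relative sensing is a convex constraint on the closed loop [14].

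These works do not identify the best level that can be guaranteed from $\kappa$ alone. Doing so requires a lower bound against every protocol, including those that use unlimited memory or adapt to the data.

This paper gives such a bound, with matching designs, for relative-state measurements and one exchange of messages per step. There are two main results.

- On directed or switching graphs, the optimal uniform $H_\infty$ level is the value $\Gamma(\kappa)$ of single-agent LMIs (Theorems 1 and 2). The network behaves like one agent whose controller is off until it is switched on, with probability $1-\kappa^2$ at each step.
- On fixed undirected graphs, the setting of [1], the optimal level is the value of a convex program, and graph-independent linear protocols approach it. It also gives their exact uncertainty margin (Theorem 3). The same LMIs, with $\kappa$ replaced by a smaller number $r$, determine it within a factor of three for every agent model (Theorem 4).

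The lower bounds concern the worst graph in a class, so a particular graph may allow a better level. For nonlinear protocols, optimality refers to the $\ell_2$ gain.

Section 2 fixes the notation. Section 3 treats directed and switching graphs, and Section 4 treats fixed undirected graphs. Section 5 works out two examples, and Section 6 concludes.

## 2 Graph Theory and Notation

The Euclidean norm is $|x|$, and $|x|_P^2=x^\top Px$. The symbol $\|\cdot\|$ denotes the spectral norm of a matrix or the $\ell_2$ norm of a sequence. The spectral radius is $\rho(\cdot)$, the Kronecker product is $\otimes$, and $*$ marks blocks determined by symmetry. The Chebyshev polynomials are defined by $C_j(\cos\phi)=\cos j\phi$. Throughout, $0<\kappa<1$ and
$$r=\frac{1-\sqrt{1-\kappa^2}}{\kappa},\qquad\text{so that}\qquad \kappa=\frac{2r}{1+r^2},\qquad C_j(1/\kappa)=\frac{r^j+r^{-j}}2 .$$

A graph on $N\ge1$ nodes is specified by a nonnegative matrix $W=[a_{ij}]$ with row sums at most one. Node $j$ is a neighbor of node $i$ if $a_{ij}>0$. Node $i$ is pinned if $\pi_i=1-\sum_ja_{ij}$ is positive. The matrix $\widetilde{\mathcal D}$ of [1] is of this type. Four classes are considered, each containing networks of all sizes:

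- $\mathbb D_\kappa$ consists of the fixed, possibly directed graphs with $\|W\|\le\kappa$.
- $\mathbb U_\kappa$ consists of the members of $\mathbb D_\kappa$ with $W=W^\top$.
- $\mathbb D^s_\kappa$ and $\mathbb U^s_\kappa$ consist of the sequences $W(0),W(1),\dots$ of such graphs on a common node set.

## 3 Distributed Robust Control over Directed or Switching Graphs

### 3.1 Protocols and Achievable Levels

The agents are described by
$$x_i(k+1)=Ax_i(k)+Bu_i(k)+Dw_i(k)+d_i(k),\qquad z_i(k)=Ex_i(k)+Hu_i(k), \tag{1}$$
with $x_i\in\mathbf R^n$ and arbitrary real matrices $A,B,D,E,H$. Parameter uncertainty corresponds to $w_i=F_i(k)z_i$ with $\|F_i(k)\|\le\delta$. For $H=0$ and $d_i=0$, this is the model of [1]. The input $d_i$ serves only to express internal stability. Symbols without the index $i$ denote stacked vectors.

Agent $i$ measures
$$y_i=\sum_ja_{ij}(x_i-x_j)+\pi_ix_i=x_i-\sum_ja_{ij}x_j .\tag{2}$$
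Its data $\mathcal I_i(k)$ consist of $y_i(k)$, of $\mathcal I_i(k-1)$, and of $\mathcal I_j(k-1)$ for every neighbor $j$ at time $k$. A *protocol* is any family of Borel maps $\mathcal I_i(k)\mapsto u_i(k)$. These maps may depend on $i$, on $k$, and on the whole graph sequence.

The term *linear protocol* is reserved for the special form
$$\begin{bmatrix}\xi_i(k+1)\\u_i(k)\end{bmatrix}=K_1\xi_i(k)+K_2\sum_ja_{ij}\xi_j(k)+K_3y_i(k),\tag{3}$$
where $\xi_i$ is finite-dimensional and the constant gains do not depend on the graph.

**Definition 1**. A level $\gamma>0$ is *achievable* on a class $\mathbb G$ if there is an $\epsilon>0$ such that every member of $\mathbb G$ admits a protocol with
$$\|z\|^2+\epsilon\|x\|^2+\epsilon\|u\|^2\le\gamma^2\|w\|^2+\epsilon^{-1}\|d\|^2\tag{4}$$
for zero initial conditions and all $w,d\in\ell_2$. The infimum of the achievable levels is $\gamma^*(\mathbb G)\in[0,\infty]$.

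The terms in $\epsilon$ require internal stability to be uniform over the class.

The following lemma is a form of partial nestedness [15]. Write $\omega_i=Dw_i+d_i$.

**Lemma 1**. Under any protocol, with $x(0)=0$, the input $u_i(k)$ is a Borel function of the vectors
$$\omega_j(t)-\sum_la_{jl}(s)\,\omega_l(t),$$
where $t<s$ and $(j,s)$ ranges over the pairs for which $y_j(s)$ belongs to $\mathcal I_i(k)$.

**Proof**. By (1) and (2), $y_j(s)$ is a linear combination of the displayed vectors for that pair and of inputs $u_l(t)$. Here $t<s$, and $l$ is $j$ or a neighbor of $j$ at time $s$. The data $\mathcal I_l(t)$ are contained in $\mathcal I_j(s)$, so the claim follows by induction on $k$. ∎

### 3.2 Design of the Protocol

Let $\bar\kappa=\sqrt{1-\kappa^2}$. Consider the following LMIs in $\gamma^2$, $Y$, and symmetric matrices $Q>R>0$:
$$\begin{bmatrix}Q&*&*&*\\0&\gamma^2I&*&*\\AQ+BY&D&Q&*\\EQ+HY&0&0&I\end{bmatrix}>0,\qquad
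\begin{bmatrix}R&*&*&*&*\\0&\gamma^2I&*&*&*\\\kappa AR&\kappa D&R&*&*\\\bar\kappa AR&\bar\kappa D&0&Q&*\\ER&0&0&0&I\end{bmatrix}>0.\tag{5}$$
Define $\Gamma(\kappa)\in[0,\infty]$ as the infimum of the $\gamma>0$ for which (5) is feasible.

Put $P=Q^{-1}$, $S=R^{-1}$, and $K=YP$. By Schur complements, (5) says that $S>P>0$ and that, for $\theta=\kappa^2$ and all $(x,w)\neq0$,
$$|(E+HK)x|^2-\gamma^2|w|^2+|(A+BK)x+Dw|_P^2<|x|_P^2,\tag{6}$$
$$|Ex|^2-\gamma^2|w|^2+|Ax+Dw|^2_{\theta S+(1-\theta)P}<|x|_S^2.\tag{7}$$

**Algorithm 1**.

1) Solve (5) and set $Z=S-P$. Choose $\theta>\kappa^2$ so close to $\kappa^2$ that (7) still holds.

2) With $x'=Ax+Bu+Dw$, form the quadratic function
$$\Psi(\hat x,u,\xi';x,w)=|Ex+Hu|^2-\gamma^2|w|^2+|x'|_P^2-|x|_P^2+\theta|x'-\xi'|_Z^2-|x-\hat x|_Z^2 .$$
Find matrices $K_c,A_c$ such that $(u,\xi')=(K_c\hat x,A_c\hat x)$ minimizes $\max_{x,w}\Psi$.

3) Use the linear protocol of order $n$ given by
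$$\hat x_i(k)=y_i(k)+\sum_ja_{ij}(k)\xi_j(k),\qquad u_i(k)=K_c\hat x_i(k),\qquad \xi_i(k+1)=A_c\hat x_i(k).\tag{8}$$

**Theorem 1**. Suppose that (5) is feasible at the level $\gamma$. Then Algorithm 1 is well defined, and (8) achieves $\gamma$ on $\mathbb D^s_\kappa$. The closed loop is also quadratically stable for all uncertainties with $\|F_i(k)\|\le1/\gamma$.

**Proof**. By (7), $\Psi(0,0,0;x,w)$ is negative definite. Hence $\Psi$ is strictly concave in $(x,w)$, and it is convex in $(u,\xi')$. The quadratic form $\max_{x,w}\Psi$ is therefore convex in $(u,\xi')$. Taking $x=\hat x$ and $w=0$ shows that it is at least $-|\hat x|_P^2$. It thus has a minimizer that is linear in $\hat x$.

Let $(x^*,w^*)$ be the maximizer associated with this minimizer. There the gradient of $\Psi$ in $(u,\xi',x,w)$ vanishes. By convexity in $(u,\xi')$, the minimax value is at most
$$\Psi\big(\hat x,\,Kx^*,\,(A+BK)x^*+Dw^*;\,x^*,w^*\big).$$
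By (6) and $Z>0$, this is negative unless $x^*=0$, $w^*=0$, and $\hat x=0$. Together with (7), which covers $\hat x=0$, it follows that $\Psi(\hat x,K_c\hat x,A_c\hat x;x,w)$ is negative definite in $(\hat x,x,w)$.

In the network, (2) and (8) give $x-\hat x=(W(k)\otimes I)(x-\xi)$. Consequently,
$$\sum_i|x_i-\hat x_i|_Z^2\le\kappa^2\sum_i|x_i-\xi_i|_Z^2 .$$
Let $V=\sum_i(|x_i|_P^2+\theta|x_i-\xi_i|_Z^2)$, and let $\Psi_i$ be the value of $\Psi$ at agent $i$. For $d=0$,
$$\begin{aligned}V(k+1)-V(k)+|z|^2-\gamma^2|w|^2&\le\sum_i\Psi_i-(\theta-\kappa^2)\sum_i|x_i-\xi_i|_Z^2\\&\le-\alpha\,(|x|^2+|\xi|^2+|u|^2+|w|^2),\end{aligned}$$
with $\alpha>0$ independent of the graph. Quadratic stability follows because the uncertainties satisfy $\gamma|w|\le|z|$.

A nonzero $d$ changes $V(k+1)$ by at most a graph-independent multiple of $|d|(|x|+|\xi|+|w|+|d|)$. Young's inequality and summation over $k$ give (4). ∎

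**Remark 1**. Inequalities (6) and (7) have the form of bounded real inequalities for a jump system [16], in which the feedback is switched on permanently with probability $1-\kappa^2$ per step. The construction is in the spirit of gain scheduling [7, 8, 9], and similar observers occur in scale-free synchronization [17]. The new point is the converse in Section 3.3.

**Remark 2**. The proof uses only $\|W\|\le\kappa$, so it also applies to signed or complex matrices. In particular, let $W$ be doubly stochastic with $\|W-\mathbf 1\mathbf 1^\top/N\|\le\kappa$. Under (8), the deviations from the network average then satisfy (4), which gives $H_\infty$ consensus at the level $\gamma$.

### 3.3 Optimality among All Protocols

**Theorem 2**. For all agents (1) with measurements (2),
$$\gamma^*(\mathbb D_\kappa)=\gamma^*(\mathbb U^s_\kappa)=\gamma^*(\mathbb D^s_\kappa)=\Gamma(\kappa).$$

The proof uses a normalization of (4). Let $\gamma$ be achievable and fix $\gamma'>\gamma$. Put $\sigma=(\gamma/\gamma')^2<1$ and
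$$v_i=\begin{bmatrix}\gamma'w_i\\ d_i/\sqrt{\sigma\epsilon}\end{bmatrix},\qquad G=\begin{bmatrix}D/\gamma'&\sqrt{\sigma\epsilon}\,I\end{bmatrix},\qquad c(x,u)=|Ex+Hu|^2+\epsilon|x|^2+\epsilon|u|^2 .$$
Then $G$ has full row rank, $\omega_i=Gv_i$, and (4) becomes
$$\sum_{k}\sum_ic(x_i(k),u_i(k))\le\sigma\|v\|^2.\tag{9}$$
Taking $v=0$ shows that an agent whose data are all zero applies the zero input.

The idea is to place the disturbance in spatial directions that the agents discover as slowly as possible.

**Definition 2**. Let $\psi_0,\dots,\psi_{T-1}$ be square-integrable random vectors in $\mathbf R^N$. They form a *hidden sequence* for a given network, with profile $q_0>\dots>q_{T-1}>0$, if the following conditions hold.

(i) $\mathbb E\,\psi_k^\top\psi_l=q_{\max(k,l)}$.

(ii) Suppose that $v(k)=\sum_{t\le k}\psi_t\otimes b_{kt}$ for $k<T$, with deterministic vectors $b_{kt}$. Then every protocol satisfying (9) has $\mathbb E(\psi_l^\top\otimes I)u(k)=0$ for $k\le l<T$.

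**Lemma 2**. Let $0<\theta<1$, and let $\mathbb G$ contain the one-agent network $W=0$. Suppose that, for every $T$, members of $\mathbb G$ have hidden sequences with profiles arbitrarily close to $(1,\theta,\dots,\theta^{T-1})$. Then $\gamma^*(\mathbb G)\ge\Gamma(\sqrt\theta)$.

**Proof**. Let $\gamma$ be achievable, and normalize as in (9).

*Step 1: the matrix $P$.* Starting from $P_0=0$, consider the usual game recursion [18]
$$|x|^2_{P_{h+1}}=\min_u\max_v\big\{c(x,u)-|v|^2+|Ax+Bu+Gv|^2_{P_h}\big\}.\tag{10}$$
It defines $P_{h+1}\ge\epsilon I$ whenever $P_h\ge0$ and $G^\top P_hG<I$.

Suppose that $P_0,\dots,P_h$ are defined. For each initial state $x$ of one agent, there is then a fixed sequence $v^*$ such that
$$\sum_{k<h}\big(c(x(k),u(k))-|v^*(k)|^2\big)\ge|x|^2_{P_h}\quad\text{for every input sequence }u.\tag{11}$$
To see this, complete squares in (10). For arbitrary $(u,v)$, the sum equals $|x|_{P_h}^2$ plus signed squares of the deviations of $u(k)$ and $v(k)$ from the optimizers. Let $(u^*,v^*)$ be the pair for which all deviations vanish. The sum is stationary there. It is convex in $u$ when $v=v^*$ is fixed, which proves (11).

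In the network $W=0$, apply $v(0)=b$. Since $u(0)=0$, this gives $x(1)=Gb$. Continue with the sequence $v^*$ for that state. Then (9) and (11) give $|Gb|^2_{P_h}\le\sigma|b|^2$.

By induction, all $P_h$ are defined and satisfy $G^\top P_hG\le\sigma I$. They increase because (10) is monotone, and they are bounded because $G$ has full row rank. Their limit $P>0$ is a fixed point of (10). If $u=Kx$ is the corresponding minimizer, then
$$c(x,Kx)-|v|^2+|(A+BK)x+Gv|_P^2\le|x|_P^2\quad\text{for all }x,v.\tag{12}$$

*Step 2: a disturbance for the network.* Fix $h$ and vectors $b(0),\dots,b(T-1)$. Define $\bar x(0)=0$ and $\bar x(k+1)=A\bar x(k)+Gb(k)$. For $1\le\tau\le T$, let $v^\tau$ consist of $b(0),\dots,b(\tau-1)$, followed by the sequence in (11) for the state $\bar x(\tau)$, followed by zeros.

Take a hidden sequence, and put $\psi_T=0$ and $q_T=0$. By (i), the vectors $\chi_\tau=\psi_{\tau-1}-\psi_\tau$ are orthogonal in mean square, with $\mathbb E|\chi_\tau|^2=p_\tau=q_{\tau-1}-q_\tau$. Apply
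$$v(k)=\sum_{\tau=1}^T\chi_\tau\otimes v^\tau(k).$$
This has the form required in (ii), because $\sum_{\tau>k}\chi_\tau=\psi_k$.

Define $x^\tau=p_\tau^{-1}\mathbb E(\chi_\tau^\top\otimes I)x$, and define $u^\tau$ in the same way. Second moments are finite by (9). These signals obey the equation of one agent with disturbance $v^\tau$. By (ii), $u^\tau(k)=0$ for $k<\tau$, and hence $x^\tau(k)=\bar x(k)$ for $k\le\tau$. Bessel's inequality and (9) yield
$$\sum_\tau p_\tau\sum_k\big(c(x^\tau(k),u^\tau(k))-|v^\tau(k)|^2\big)\le-(1-\sigma)\,\mathbb E\|v\|^2\le-(1-\sigma)q_0|b(0)|^2 .$$
By (11), the terms with $k\ge\tau$ in the inner sum add up to at least $|\bar x(\tau)|^2_{P_h}$. Letting $h\to\infty$ and $q_k\to\theta^k$ gives
$$\sum_{k<T}\theta^k\Big(c(\bar x(k),0)-|b(k)|^2+(1-\theta)|\bar x(k+1)|_P^2\Big)+\theta^T|\bar x(T)|_P^2\le-(1-\sigma)|b(0)|^2.\tag{13}$$

*Step 3: the matrix $S$.* Put $S_0=P$ and $\bar S_h=\theta S_h+(1-\theta)P$, and consider
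$$|x|^2_{S_{h+1}}=\max_b\big\{c(x,0)-|b|^2+|Ax+Gb|^2_{\bar S_h}\big\}.$$
Suppose that $S_0,\dots,S_h$ are defined. Take $T=h+1$ in (13) and maximize successively over $b(h),\dots,b(1)$. The left side becomes $|Gb(0)|^2_{\bar S_h}-|b(0)|^2$, so $G^\top\bar S_hG\le\sigma I$. Thus all $S_h$ are defined, and they are bounded.

Since $P$ is a fixed point of (10), where $u=0$ is one possible choice, $S_1\ge S_0$. By monotonicity, $S_h$ increases to a matrix $S\ge P$ with
$$c(x,0)-|v|^2+|Ax+Gv|^2_{\theta S+(1-\theta)P}\le|x|_S^2\quad\text{for all }x,v.\tag{14}$$

Set $v=(\gamma'w,0)$ in (12) and (14). Because $c$ contains $\epsilon|x|^2$, the strict inequalities (6) and (7) hold at every level above $\gamma'$. Adding a small multiple of $I$ to $S$ preserves them and gives $S>P$. Hence $\Gamma(\sqrt\theta)\le\gamma'$, and $\gamma'>\gamma$ was arbitrary. ∎

**Lemma 3**. The hypothesis of Lemma 2 holds

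(a) for $\mathbb D_\kappa$ with $\theta=\kappa^2$;

(b) for $\mathbb U_\kappa$ with $\theta=r^2$;

(c) for $\mathbb U_\kappa^s$ with $\theta=\kappa^2$.

**Proof**. For (a) and (b), take a rational $\vartheta\in(0,\theta]$ and an integer $M>T$. Arrange the nodes in layers $L_0,\dots,L_M$ whose sizes satisfy $n_j=\vartheta n_{j+1}$. Weights not specified below are zero.

In case (a), let $a_{il}=1/n_{j+1}$ for $i\in L_j$ and $l\in L_{j+1}$. Then $\|W\|=\sqrt\vartheta\le\kappa$.

In case (b), let $a_{il}=a_{li}=1/((1+\vartheta)n_{j+1})$ for the same pairs, and let $a_{ii}=\vartheta/(1+\vartheta)$ on $L_0$. In the basis of normalized layer indicators, $W$ acts as a tridiagonal matrix. Its off-diagonal entries are $\sqrt\vartheta/(1+\vartheta)$, and its only nonzero diagonal entry is the first, equal to $\vartheta/(1+\vartheta)$. On the orthogonal complement, the eigenvalues are $0$ or $\vartheta/(1+\vartheta)$. Thus $\|W\|\le2\sqrt\vartheta/(1+\vartheta)\le\kappa$.

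In both graphs only $L_M$ is pinned. Let $J_k=L_0\cup\dots\cup L_{M-1-k}$, and let $\psi_k$ be the indicator of $J_k$ divided by $\sqrt{|J_0|}$. Then (i) holds with $q_k=|J_k|/|J_0|$. This tends to $\vartheta^k$ as $M\to\infty$, and $\vartheta$ can be taken arbitrarily close to $\theta$.

For a disturbance as in (ii), $v_i(k)$ is the same for all $i\in J_k$. Moreover, all neighbors of $J_k$ lie in $J_{k-1}$. Suppose that $x_i(k)$ is constant on $J_{k-1}$ and that all earlier data of these agents vanish, as is the case at $k=0$. Then $y_i(k)=0$ on $J_k$. The agents in $J_k$ therefore have zero data and zero inputs, and $x_i(k+1)$ is constant on $J_k$. By induction, $u(k)$ vanishes on $J_k$, which proves (ii).

For (c), take the node set $\{0,1\}^T$, with coordinates numbered $0,\dots,T-1$. Let $\Pi_k$ be the permutation matrix that flips coordinate $k$. Put $W(k)=\kappa\Pi_k$ for $k<T$, and $W(k)=0$ afterwards. Let $g$ be a centered Gaussian vector with
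$$\mathbb E\,g_ig_j=2^{-T}\kappa^{\operatorname{dist}(i,j)},$$
where $\operatorname{dist}$ is the Hamming distance. This covariance is a Kronecker power of a positive-definite matrix. Set $\psi_k=\kappa^k\Pi_k\cdots\Pi_0\,g$. Then $\mathbb E\,\psi_k^\top\psi_l=\kappa^{k+l+|k-l|}$, which is (i).

By Lemma 1, $u_i(k)$ is a function of the variables $((I-\kappa\Pi_s)\psi_t)_j$, where $t<s\le k$ and $j$ differs from $i$ only in coordinates $s+1,\dots,k$. Each such variable is a multiple of $g_{j'}-\kappa g_{j''}$, where $j'$ agrees with $i$ in coordinate $s$, and $j''$ is $j'$ with that coordinate flipped.

For $l\ge k$, the entry $(\psi_l)_i$ is a multiple of $g_{i'}$, where $i'$ differs from $i$ in coordinate $s$. Hence $\operatorname{dist}(i',j'')=\operatorname{dist}(i',j')-1$, and $g_{i'}$ is uncorrelated with $g_{j'}-\kappa g_{j''}$. All these variables are jointly Gaussian, so $(\psi_l)_i$ is independent of $u_i(k)$. This proves (ii). ∎

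**Proof of Theorem 2**. Theorem 1 gives $\gamma^*(\mathbb D_\kappa^s)\le\Gamma(\kappa)$. Lemmas 2 and 3 give the lower bound $\Gamma(\kappa)$ for its subclasses $\mathbb D_\kappa$ and $\mathbb U_\kappa^s$. ∎

**Remark 3**. The proofs of (a) and (b) are unchanged if each agent measures every difference $x_i-x_j$ to a neighbor separately, and pinned agents also measure their own states. These extra sensors therefore do not improve the optimal level on directed graphs. They also leave the bounds of Theorem 4 below valid.

## 4 Distributed Robust Control over Fixed Undirected Graphs

### 4.1 The Exact Level and Uncertainty Margin

Let $\delta^*(\kappa)$ be the supremum of the bounds $\delta$ for which some linear protocol makes the network quadratically stable on every graph in $\mathbb U_\kappa$, for all $\|F_i\|\le\delta$. The Lyapunov matrix may depend on the graph. If there is no such $\delta>0$, set $\delta^*(\kappa)=0$.

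For a linear protocol, *mode* $\lambda$ means the closed loop with $W$ replaced by the scalar $\lambda$. The next lemma extends the argument of [1, Theorem 5] to (3).

**Lemma 4**. A linear protocol gives quadratic stability with bound $\delta$ on every graph in $\mathbb U_\kappa$ if and only if every mode $\lambda\in[-\kappa,\kappa]$ is Schur stable with $H_\infty$ norm from $w$ to $z$ less than $1/\delta$. In that case it achieves the level $1/\delta$ on $\mathbb U_\kappa$.

**Proof**. A linear system closed by one unstructured block $\|F\|\le\delta$ is quadratically stable exactly when it is Schur stable with $H_\infty$ norm less than $1/\delta$ [19]. Sufficiency follows by orthogonally diagonalizing $W$.

For necessity, every $\lambda\in[-\kappa,\kappa]$ is an eigenvalue of the two-node graph with edge weight $|\lambda|$. Take $F_1=F_2$ and restrict the Lyapunov function to that mode.

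Finally, by compactness, all modal gains are uniformly bounded, and the largest gain from $w$ to $z$ is less than $1/\delta$. This gives (4). ∎

Let $\zeta$ denote the unit delay. Let $\mathcal C$ be the set of formal series $X(\zeta,\lambda)=\sum_{t\ge0}\zeta^tX_t(\lambda)$, where $X_t$ is a real matrix polynomial of degree at most $t$. The degree bound expresses that information travels one edge per step, as in cone causality [11]. Put
$$\|X\|_\kappa=\sup\{\|X(\zeta,\lambda)\|:\ |\zeta|<1,\ -\kappa\le\lambda\le\kappa\},$$
with the value $\infty$ if the series diverges somewhere in this set.

A *response* is a pair $X,U\in\mathcal C$ of finite norm that satisfies the formal identities
$$(I-\zeta A)X-BU=I,\qquad U(\zeta,1)=0.\tag{15}$$
It represents $x=\zeta X\omega$ and $u=U\omega$. The second identity expresses relative sensing. Note that $U_0=0$ and $X_0=I$.

**Theorem 3**. For all agents (1) with measurements (2),
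$$\gamma^*(\mathbb U_\kappa)=\inf\big\{\|(\zeta EX+HU)D\|_\kappa:\ (X,U)\text{ is a response}\big\}.\tag{16}$$
Every larger level is achieved by a linear protocol, and $\delta^*(\kappa)=1/\gamma^*(\mathbb U_\kappa)$.

**Proof**. (Necessity) Let $\gamma$ be achievable, and normalize as in (9). A response with objective value at most $\gamma'$ will be constructed.

*Step 1: removing nonlinearity.* This step uses the Gaussian minimax idea of robust team theory [20]. Fix a horizon $T$ and a ring of $2T+1$ nodes, with $W=\frac\kappa2(\Pi+\Pi^{-1})$ and $\Pi$ the cyclic shift. By Lemma 1, $u_i(k)$ is a function of
$$\big(((I-W)\otimes I)\,\omega(t)\big)_j,\qquad t<k,\quad j\text{ within distance }k-t-1\text{ of }i.\tag{17}$$
Let $\mathcal L$ be the space of laws in which each $u_i(k)$, $k<T$, is linear in (17). For $\ell\in\mathcal L$, let $\mathcal M_\ell$ be the matrix mapping $v$ to $(z,\sqrt\epsilon x,\sqrt\epsilon u)$ on the times $0,\dots,T-1$. It is affine in $\ell$.

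Drive the given protocol by a centered Gaussian $v$ on these times, with covariance $\Sigma\ge0$ of trace one. Project all signals orthogonally, in mean square, onto the span of the entries of $v$. The projection preserves (1) and does not increase second moments. The projection of $u_i(k)$ is linear in (17), since any linear form in $v$ that is uncorrelated with (17) is independent of (17). Hence, for each $\Sigma$, some $\ell\in\mathcal L$ satisfies $\operatorname{tr}(\mathcal M_\ell\Sigma\mathcal M_\ell^\top)\le\sigma$.

This trace is convex in $\ell$ and linear in $\Sigma$, and $\Sigma$ ranges over a compact convex set. The minimax theorem gives $\inf_\ell\|\mathcal M_\ell\|^2\le\sigma<1$. Choose $\ell$ with $\|\mathcal M_\ell\|\le1$.

*Step 2: removing dependence on the node.* Average $\ell$ over the rotations and reflections of the ring, as in [21]. This preserves the norm bound. Since $\Pi^j+\Pi^{-j}=2C_j(W/\kappa)$, the averaged law is polynomial in $W$. Along an eigenvector with eigenvalue $\lambda$, it gives
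$$u(k)=\sum_{t\le k}U_{k,t}(\lambda)\omega(t),\qquad x(k+1)=\sum_{t\le k}X_{k,t}(\lambda)\omega(t).$$
These polynomials have degree at most $k-t$ and satisfy
$$U_{k,t}(1)=0,\qquad X_{t,t}=I,\qquad X_{k,t}=AX_{k-1,t}+BU_{k,t}\quad(k>t).\tag{18}$$
Because $\|\mathcal M_\ell\|\le1$ and $G$ has full row rank, they are bounded on the spectrum of $W$ by a constant independent of $T,k,t$.

*Step 3: removing dependence on time.* Define $X^{(T)},U^{(T)}\in\mathcal C$ by the coefficients
$$X^{(T)}_m=\frac1T\sum_{t=0}^{T-2-m}X_{t+m,t},\qquad U^{(T)}_m=\frac1T\sum_{t=0}^{T-1-m}U_{t+m,t}.$$
Let $\mathcal M_{k,t}(\lambda)$ be the time blocks of $\mathcal M_\ell$ at the eigenvalue $\lambda$. For $|\zeta|=1$, the matrix $T^{-1}\sum_{k\ge t}\zeta^{k-t}\mathcal M_{k,t}(\lambda)$ is a compression of a contraction by the unit vector $(\zeta^{-t}/\sqrt T)_t$. Its norm is therefore at most one, and the maximum principle extends this to $|\zeta|\le1$. Reading off its blocks gives
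$$\|(\zeta EX^{(T)}+HU^{(T)})D\|\le\gamma',\qquad\|X^{(T)}\|+\|U^{(T)}\|\le c_0\tag{19}$$
for $|\zeta|\le1$ and every eigenvalue $\lambda$, with $c_0$ independent of $T$.

As $T\to\infty$, the spectra become dense in $[-\kappa,\kappa]$. For fixed $m$, the polynomials $X_m^{(T)},U_m^{(T)}$ thus have bounded coefficients. A diagonal subsequence converges coefficientwise to a pair $X,U\in\mathcal C$. Averaging (18) gives the coefficient equations of (15) up to errors $O(1/T)$, so the limit satisfies (15).

Given $|\zeta|<1$ and $\lambda\in[-\kappa,\kappa]$, choose eigenvalues $\lambda_T\to\lambda$. Dominated convergence carries (19) to the limit. Thus $(X,U)$ is the required response.

(Sufficiency) The realization follows system level synthesis [13]. First let $\bar X,\bar U\in\mathcal C$ have degree less than $m$ in $\zeta$, with
$$\bar X_0=I,\qquad\bar U(\zeta,1)=0,\qquad(I-\zeta A)\bar X-B\bar U=I+\Delta,\qquad\|\Delta\|_\kappa<1.\tag{20}$$
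Then $\bar U=\zeta(1-\lambda)\tilde U$ for some $\tilde U\in\mathcal C$. Define a protocol by
$$\eta(k)=y(k)-\sum_{t\ge1}\bar X_t(W)\eta(k-t),\qquad u(k)=\sum_{t\ge0}\tilde U_t(W)\eta(k-t),\tag{21}$$
where a term $\lambda^jM$ is evaluated as $W^j\otimes M$.

This has the form (3). Indeed, let each agent store its components of $(W^j\otimes I)\eta(k-t)$ for $0\le j<t\le m$. One exchange provides those with $j=t$, which suffices to compute (21) and to update the memory.

In mode $\lambda$, (21) reads $\bar X\eta=(1-\lambda)x$ and $u=\tilde U\eta$. Together with (1) and (20), this gives
$$(I+\Delta)\eta=(1-\lambda)\zeta\omega .$$
From arbitrary initial conditions, these relations hold after finitely many steps. The matrix $I+\Delta$ is invertible on $|\zeta|\le1$, and $\lambda\ne1$. Hence $\eta$, $x$, and the memory decay when $\omega=0$. Every mode is therefore Schur stable, and its transfer matrix from $w$ to $z$ is
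$$(\zeta E\bar X+H\bar U)(I+\Delta)^{-1}D.\tag{22}$$

Now let $(X,U)$ be a response. Take its Fejér means $\bar X=\sum_{t<m}(1-t/m)\zeta^tX_t$ and $\bar U=\sum_{t<m}(1-t/m)\zeta^tU_t$. Fejér means do not increase $\|\cdot\|_\kappa$. Put $\Omega=m^{-1}\sum_{t<m}\zeta^tX_t$. The Cauchy–Schwarz inequality and Parseval's identity give $\|\Omega\|_\kappa\le\|X\|_\kappa/\sqrt m$.

Comparing coefficients shows that $\Delta=-\zeta A\Omega$. It also shows that $\zeta E\bar X+H\bar U$ is the Fejér mean of $\zeta EX+HU$ plus $\zeta E\Omega$. Hence (20) holds for large $m$, and (22) has norm at most
$$\|(\zeta EX+HU)D\|_\kappa+O(m^{-1/2}).$$
Lemma 4 now completes the proof of (16) and gives $\delta^*\ge1/\gamma^*$. Its last assertion gives $\delta^*\le1/\gamma^*$. ∎

**Remark 4**. The value (16) is a limit of finite-dimensional convex programs. Minimize the same objective subject to (20), with $\|\bar X\|_\kappa,\|\bar U\|_\kappa\le m^{1/8}$ and $\|\Delta\|_\kappa\le m^{-1/4}$. By (22), each feasible pair gives a protocol whose gain exceeds the objective by at most $O(m^{-1/8})$. Conversely, the Fejér means of any response are feasible for large $m$.

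### 4.2 A Single-Agent Estimate

**Theorem 4**. For all agents (1) with measurements (2),
$$\Gamma(r)\le\gamma^*(\mathbb U_\kappa)\le\min\{3\Gamma(r),\,\Gamma(\kappa)\}.$$

**Proof**. The lower bound follows from Lemmas 2 and 3(b). The bound $\Gamma(\kappa)$ follows from Theorem 1.

Let $\gamma>\Gamma(r)$, and run Algorithm 1 with $r$ in place of $\kappa$. Replace $W$ by a complex scalar $\mu$, and write the closed loop as $x=\zeta X^\circ\omega$, $u=U^\circ\omega$. The closed-loop matrices are affine in $\mu$, so $X^\circ,U^\circ\in\mathcal C$. They satisfy (15), since $y=0$ at $\mu=1$. By Remark 2, they are uniformly bounded for $|\zeta|<1$ and $|\mu|\le r$, and there $\|(\zeta EX^\circ+HU^\circ)D\|\le\gamma$.

Define a linear map on polynomials by
$$\mathcal F:\ \mu^j\longmapsto C_j(\lambda/\kappa)/C_j(1/\kappa).$$
It preserves degrees, constants, and the value at $1$. Applied to each coefficient of $X^\circ$ and $U^\circ$, it gives a pair $X,U\in\mathcal C$ satisfying (15).

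For $\lambda=\kappa\cos\phi$, the image of $\mu^j$ equals $(2-\beta_j)r^j\cos j\phi$, where
$$\beta_j=\frac{2r^{2j}}{1+r^{2j}}=1-\tanh\big(j\ln(1/r)\big).$$
This sequence is convex and decreases from $\beta_0=1$ to zero. Every such sequence has the form $\beta_j=\int e^{\mathrm ij\alpha}\,d\nu(\alpha)$, $j\ge0$, for a probability measure $\nu$ on the circle [22, Section I.4]. Thus every matrix polynomial $p$ satisfies
$$(\mathcal Fp)(\kappa\cos\phi)=\sum_\pm\Big(p(re^{\pm\mathrm i\phi})-\frac12\int p(re^{\mathrm i(\alpha\pm\phi)})\,d\nu(\alpha)\Big).$$
The right side integrates $p$ against a signed measure on $|\mu|=r$ of total variation at most three.

For fixed $|\zeta|<1$, the series $X^\circ,U^\circ$ converge uniformly on that circle, so the formula applies to them as well. Therefore $(X,U)$ is a response with objective value at most $3\gamma$, and Theorem 3 applies. ∎

**Corollary 1**. A finite level is achievable on $\mathbb D_\kappa$, $\mathbb U^s_\kappa$, or $\mathbb D^s_\kappa$ if and only if $(A,B)$ is stabilizable and $\kappa\rho(A)<1$. On $\mathbb U_\kappa$, the same holds with $r$ in place of $\kappa$.

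**Proof**. With $w=0$, (6) makes $A+BK$ Schur stable, and (7) gives $\theta A^\top SA<S$.

Conversely, stabilizability gives $K$ and $P$ satisfying (6) for $w=0$. If $\theta\rho(A)^2<1$, choose $Z>0$ with $Z-\theta A^\top ZA>E^\top E+A^\top PA$, and set $S=P+Z$. Then (6) and (7) hold for large $\gamma$. The claims follow from Theorems 2 and 4. ∎

**Remark 5**. Static gains can lose the entire margin. For a single input, $\det(A+(1-\lambda)BK)$ is affine in $\lambda$ and equals $\det A$ at $\lambda=1$. Its modulus is therefore at least $\kappa|\det A|$ at one of the points $\lambda=\pm\kappa$. If $(A,B)$ is stabilizable and $\rho(A)<1/\kappa\le|\det A|$, no static gain stabilizes all of $\mathbb U_\kappa$, while (8) has a positive margin.

## 5 Examples

**Example 1**. Consider scalar agents $x_i(k+1)=(a+F_i)x_i(k)+u_i(k)$ with $a>0$. Here $B=D=E=1$ and $H=0$.

If $\kappa a<1$, the gain $u_i=-ay_i$ gives the state matrix $aW$. Hence $\Gamma(\kappa)\le1/(1-\kappa a)$ by Theorem 2. Conversely, (6) forces $P>1$. With $\bar S=\kappa^2S+(1-\kappa^2)P$, inequality (7) then implies
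$$x^2-\gamma^2\kappa^2w^2+\bar S(\kappa ax+\kappa w)^2<\bar Sx^2 .$$
Taking $x=1$ and $\kappa w=1-\kappa a$ shows that $\Gamma(\kappa)=1/(1-\kappa a)$. By the estimate in Remark 5, $1-\kappa a$ is also the best margin of a static gain on $\mathbb U_\kappa$.

For linear protocols on fixed undirected graphs, the exact margin is
$$\delta^*(\kappa)=1-ra\qquad\text{whenever }\kappa\le a<1/r.\tag{23}$$
The upper bound follows from Theorems 3 and 4. For the lower bound, put
$$\Phi=\frac{1-r^2}{r}\cdot\frac{1-\zeta^2}{1-2\zeta\lambda/\kappa+\zeta^2}.$$
For $\lambda=\kappa\cos\phi$, the second factor is the mean of $(1+\zeta e^{\pm\mathrm i\phi})/(1-\zeta e^{\pm\mathrm i\phi})$. Thus $\operatorname{Re}\Phi>0$ for $|\zeta|<1$.

The equation $1/f-f=\Phi$ then has exactly one root with $|f|<1$. This root has positive real part and depends holomorphically on $\Phi$. Hence $p=(r-f)/(1-rf)$ is a real power series in $\zeta$ and $\zeta\lambda$, that is, $p\in\mathcal C$. At $\lambda=1$, substitution gives $f=(r-\zeta)/(1-r\zeta)$, so $p(\zeta,1)=\zeta$.

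The map $f\mapsto p$ sends the right half-plane to the exterior of the disk with diameter $[r,1/r]$, whose center is $1/\kappa$. Since $r<1/a\le1/\kappa$, it follows that $|1-ap|>1-ra$. Therefore
$$X=\frac1{1-ap},\qquad U=(1-a\zeta)X-1$$
is a response with objective value at most $1/(1-ra)$. This proves (23).

For integrators, the margin improves from $1-\kappa$ to $1-r$, which is asymptotic to $\sqrt{2(1-\kappa)}$ as $\kappa\to1$. At $\kappa=0.99$, the two margins are $0.01$ and about $0.132$.

**Example 2**. Let $A$ be the nilpotent shift $Ae_j=e_{j+1}$, $Ae_n=0$, and let $B=I$, $D=e_1$, $E=e_n^\top$, $H=0$. The gain $u_i=-Ay_i$ gives $z(k)=W^{n-1}w(k-n)$. Applying Theorem 2 to $\mathbb D_r$ gives $\Gamma(r)\le r^{n-1}$.

For any response, $X(\zeta,1)=(I-\zeta A)^{-1}$. Thus $EX_{n-1}(\lambda)D$ has degree at most $n-1$ and equals one at $\lambda=1$. Cauchy's estimate and the extremal property of Chebyshev polynomials yield
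$$\gamma^*(\mathbb U_\kappa)\ge\frac1{C_{n-1}(1/\kappa)}\ge\frac{2}{1+r^{2n-2}}\,\Gamma(r).$$
So the constant three in Theorem 4 cannot be replaced by any constant below two. Example 1 shows that the lower bound in that theorem can be attained.

## 6 Conclusion

The optimal uniform $H_\infty$ level has been characterized for discrete-time linear agents with relative-state measurements, one exchange of messages per step, and a norm bound on the graph. For directed or switching graphs, it is given by LMIs of single-agent size. For fixed undirected graphs, it is given by a convex program, which also yields the exact quadratic stability margin of graph-independent linear protocols. In each case, nonlinearity, time variation, and knowledge of the graph do not improve the worst-case level.

No finite LMI has been obtained for the exact value on fixed undirected graphs, and the best constant in Theorem 4 is only known to lie between two and three. Relative output measurements also remain to be treated.
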